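# Approximation schemes for postoptimality analysis of two classes of network design problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel and Wagelmans showed that, under mild conditions, exact postoptimality analysis of a 0/1 program is as hard as solving it. We show that approximate postoptimality analysis is tractable for two large classes of problems, both of which contain APX-hard members. The task is to find a cheapest edge set in an undirected graph that meets cut requirements given by a proper function with values bounded by a constant. We assume either that all requirements are 0 or 1, as in the Steiner forest problem, or that the known solution is connected and spanning, as in the edge-connected spanning subgraph problem. Costs are arbitrary nonnegative rationals.

Given an optimal solution, there is a polynomial-time approximation scheme for the instance obtained by any change of one cost coefficient. For fixed ε > 0, there is also one for the range in which a coefficient may vary while that solution stays ε-optimal. After a bounded number of changes in costs and requirements, any feasible solution can be adapted so that its absolute error grows by at most δ times the sum of its value and the new optimal value, for any fixed δ > 0. This last result also holds for all bounded proper requirements if edges may be bought repeatedly.

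*Keywords:* Postoptimality analysis; Reoptimization; Network design; Approximation schemes

## 0. Introduction

Postoptimality analysis rests on the hope that a solved instance says something useful about its neighbors. For hard 0/1 programs the general results are discouraging. Van Hoesel and Wagelmans [16] proved that, under mild conditions, finding the range in which a cost coefficient can move while a solution stays optimal is as hard as optimization. Conservative estimates within a constant factor are no easier, and the exact ranges of an ε-optimal solution reveal the optimal value. Schulz [14] places these questions in a long list of equivalent problems.

These results leave open whether a known solution helps when a small error in the objective value is acceptable. That question has since been studied problem by problem under the name of reoptimization; see [1] for the traveling salesman problem and [12] for negative results on set covering. The work closest to ours is that of Bilò [4]. Following constant-factor algorithms such as those of Goyal and Mömke [10], he obtained approximation schemes for reoptimizing Steiner trees. His method exchanges a bounded number of full components and depends on the structure of Steiner trees.

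We consider network design problems defined by proper cut requirements [8,7], with the largest requirement bounded by a constant. From scratch they can be approximated within a factor of two [11], and many of them have no approximation scheme unless P = NP [3,5]. We prove that one optimal solution yields an approximation scheme after any change of a single cost coefficient, in two cases:

- All requirements are 0 or 1. This covers the constrained forest problems of Goemans and Williamson, among them Steiner forest and point-to-point connection.
- The known solution is connected and spanning. This covers the $r$-edge-connected spanning subgraph problem for fixed $r$, weighted tree augmentation, and survivable network design with bounded positive requirements. Each edge is available once, and no triangle inequality is assumed.

To our knowledge, Steiner tree was the only APX-hard problem in these classes for which such a scheme was known. We derive the result from a theorem that allows a bounded number of changes and starts from a solution of unknown quality.

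The proof uses several earlier ideas. As in [4], we exchange parts of the old and the new solution and compare both results with the respective optima. Traub, Vygen and Zenklusen [15] reduced the path version of the traveling salesman problem to the tour version by recursively guessing the edges in thin cuts of a dual solution until a cheap repair exists; Li [13] treats the asymmetric case. We adapt that idea to cut requirements, also in the absence of a metric. Thin cuts alone do not give an algorithm, because Steiner forest is NP-hard on graphs of bounded treewidth. Bateni, Hajiaghayi and Marx [2] overcame this for Steiner forest by restricting a dynamic program to polynomially many partitions. We obtain such a restriction for any bounded proper function by describing cuts relative to the known solution.

Section 1 contains the theorem on arbitrary solutions. Section 2 treats optimal solutions and their ranges. Limitations are discussed in Section 3.

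## 1. Postoptimality analysis of arbitrary solutions

Let $G=(V,E)$ be an undirected multigraph. A set $S\subseteq V$ *cuts* an edge if it contains exactly one of its ends. We study the program

$$
\begin{array}{lll}
\min & \sum_{e\in E}c_ex_e\\
\text{s.t.} & \sum_{e\text{ cut by }S}x_e\ge f(S) & \text{for all }S\subseteq V,\\
& x_e\in\{0,\dots,\kappa_e\} & \text{for all }e\in E,
\end{array}\tag{P}
$$

with $c\in\mathbb Q_{\ge0}^E$. The function $f:2^V\to\{0,\dots,r\}$ is given by an evaluation oracle and is *proper*: $f(\emptyset)=0$, $f(S)=f(V\setminus S)$, and $f(S\cup S')\le\max\{f(S),f(S')\}$ for disjoint $S,S'$.

A *$k$-modification* (P′) has the same graph and bounds. Its cost vector $c'\ge0$ differs from $c$ in at most $k$ coefficients. Its proper function $f'\le r$ agrees with $f$ on all sets that avoid some given set of at most $k$ vertices. For example, one may add or drop a connectivity demand between two vertices. We write $z$ and $z'$ for the optimal values of (P) and (P′).

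**Theorem 1.** *Fix integers $r,k\ge1$ and a number $0<\delta\le1$. Suppose we are given a feasible solution of* (P) *of value $z^H$ and a feasible $k$-modification* (P′), *and that one of the following conditions holds.*

(a) *$\kappa_e\ge r$ for all $e\in E$.*

(b) *The edges used by the given solution form a connected spanning subgraph of $G$.*

*Then a feasible solution of* (P′) *of value at most*

$$z'+(z^H-z)+\delta(z^H+z')$$

*can be computed in polynomial time.*

Every 0/1 program with $r=1$ satisfies (a). Condition (b) is automatic if $f(S)\ge1$ for all $S\ne\emptyset,V$.

The algorithm does not need to know $z$. If the given solution is ε-optimal, that is, $z^H\le(1+\varepsilon)z$, and if $z'\ge z$, then the output is $(\varepsilon+\delta(2+\varepsilon))$-optimal. Thus the guarantee of any heuristic can be restored, up to an arbitrarily small loss, after a bounded number of cost increases and new demands.

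The proof takes five lemmas. The first three produce a good solution of (P′) that differs from the given one in a structured way. The last two show how to find an equally good one. We begin with some conventions.

Replace each edge by $\min\{\kappa_e,r\}$ parallel copies, so that solutions are edge sets. Let $T$ be the given solution and $Q$ an optimal solution of (P′). Let $F$ consist of the at most $kr$ copies of edges whose cost changes. Let $Z_0$ consist of their ends and the vertices at which the requirements change, so $|Z_0|\le3k$.

For an edge set $X$, let $d_X(S)$ be the number of its edges cut by $S$. Let $X[W]$ be the set of edges of $X\setminus F$ with both ends in $W$. A set *splits* another if it contains some but not all of its elements.

We fix one of the two conditions for the whole proof. Under (a) we pass to the metric closure. Let $\ell(u,v)$ be the distance in $G-F$, truncated at $M=1+3(z^H+c'(E))$, and replace $E\setminus F$ by $r$ edges of cost $\ell(u,v)$ for each pair $u,v$. Every old solution gives a new one of no greater cost. Conversely, a new solution of cost less than $M$ can be routed along shortest paths, with multiplicities capped at $r$. Hence $z$ and $z'$ are unchanged, and it suffices to prove the theorem for the new graph. A *shell* is a set of the form $\{v:\rho_1<\ell(u,v)\le\rho_2\}$.

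We use two properties of a proper function $h$. If $S,U$ are disjoint and $h(U)\le j$, then

$$\max\{j,h(S\cup U)\}=\max\{j,h(S)\}.\tag{1}$$

This follows from the definition, since $V\setminus S$ is the disjoint union of $U$ and $V\setminus(S\cup U)$. Moreover, for all $S,U$ (see [7]),

$$h(S)+h(U)\le\max\{h(S\cap U)+h(S\cup U),\ h(S\setminus U)+h(U\setminus S)\}.\tag{2}$$

A set $S$ is *tight* for $X$ if $d_X(S)=h(S)$, and *violated* if $d_X(S)<h(S)$. Two sets *cross* if they divide $V$ into four nonempty parts. The first lemma collects standard consequences of uncrossing (compare [11]).

**Lemma 1.** *Let $X$ be feasible for a proper function $h$.*

(i) *There is a cross-free family of tight sets such that every edge of $X$ cut by a tight set is cut by a member of the family.*

(ii) *Let $st\in X$, and let $C$ be an edge set disjoint from $X$ such that $(X-st)\cup C$ is feasible. Then there are $D\ge0$, $A\subseteq C$ and $\pi:V\to[0,D]$ with the following properties. The set $(X-st)\cup A$ is feasible and $c(A)\le D$. Every edge $uv\in C$ has $|\pi(u)-\pi(v)|\le c_{uv}$. For $0\le\rho<D$, the set $\{v:\pi(v)\le\rho\}$ contains $s$, does not contain $t$, and is violated by $X-st$.*

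**Proof.** Write $e(\cdot,\cdot)$ for the number of edges of $X$ between two sets. Then

$$
\begin{aligned}
d_X(S)+d_X(U)&=d_X(S\cap U)+d_X(S\cup U)+2e(S\setminus U,U\setminus S)\\
&=d_X(S\setminus U)+d_X(U\setminus S)+2e(S\cap U,V\setminus(S\cup U)).
\end{aligned}\tag{3}
$$

Suppose $S,U$ are tight. By (2), in one of these two lines both sets on the right are tight and the last term vanishes. Every edge of $X$ cut by $S$ is then cut by one of those two sets.

For (i), take a maximal cross-free family of tight sets. Suppose an edge is cut by a tight set $S$ but by no member, and choose $S$ to cross as few members as possible. By maximality it crosses a member $U$. None of the four sets on the right of (3) crosses $U$, and a member crossing one of them also crosses $S$. One of them is tight and cuts the edge, contradicting the choice of $S$.

For (ii), let $\mathcal R$ be the family of tight sets containing $s$ but not $t$. These sets and their complements are exactly those violated by $X-st$. For two members of $\mathcal R$, the edge $st$ makes the last term in the second line of (3) positive. So $\mathcal R$ is closed under union and intersection.

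Form a digraph containing both orientations of each edge of $C$, with its cost as length. Add an arc $u\to v$ of length zero whenever every member of $\mathcal R$ containing $u$ contains $v$. Consider a set that contains $s$ but not $t$ and is closed under the added arcs. Each of its vertices lies in some member of $\mathcal R$, and the smallest such member is contained in the set. Hence the set belongs to $\mathcal R$.

Every member of $\mathcal R$ cuts an edge of $C$, so $t$ is reachable from $s$. Let $D$ be its distance, and let $\pi$ be the distance from $s$ truncated at $D$. The level sets below $D$ belong to $\mathcal R$. A shortest path leaves every member of $\mathcal R$, and cannot do so by an added arc. Its edges in $C$ form the required set $A$. □

Put $H=(T\cup Q)\setminus F$. For $W\subseteq V$ define

$$w(W)=c(H[W]),\qquad \partial(W)=d_H(W)+|Z_0\cap W|.$$

Let $Z(W)$ consist of the vertices of $W$ that lie in $Z_0$ or on an edge of $H$ cut by $W$. Thus $|Z(W)|\le\partial(W)$.

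An *exchange on $W$* replaces $Q$ and $T$ by

$$(Q\setminus Q[W])\cup T[W]\cup A\qquad\text{and}\qquad(T\setminus T[W])\cup Q[W]\cup A',$$

where $A,A'\subseteq E[W]$ are chosen so that these sets are feasible for $f'$ and $f$, respectively. Its *price* is $c(A)+c(A')$. It raises $c'(Q)+c(T)$ by at most its price.

The next lemma says that an exchange is cheap unless $W$ contains a long chain of cuts. It uses only the feasibility of $T$ and $Q$.

**Lemma 2.** *Let $\partial(W)\le m$. There are $D\ge0$, a function $\pi$ on $W$ and a set $Y\subseteq H[W]$ such that, with $S_\rho=\{v\in W:\pi(v)\le\rho\}$ for $0\le\rho<D$, the following hold.*

(i) *Some exchange on $W$ has price at most $2rmD$. Under* (a) *it has $|A|\le rm$.*

(ii) *Every edge $uv\in H[W]\setminus Y$ has $|\pi(u)-\pi(v)|\le c_{uv}$, and every $S_\rho$ has $d_Y(S_\rho)<r$.*

(iii) *Under* (a), *$Y=\emptyset$, $\pi$ is the distance from a vertex, and every $S_\rho$ splits $Z(W)$. Under* (b), *every $S_\rho$ cuts an edge of $H[W]\setminus Y$.*

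**Proof.** Join one vertex of $Z(W)$ to each of the others by $r$ edges. Let $X$ consist of these at most $rm$ star edges and $(Q\setminus Q[W])\cup T[W]$. We claim that $X$ is feasible for $f'$.

A set $S$ that splits $Z(W)$ cuts at least $r$ star edges. Otherwise we may assume, by taking the complement, that $S$ avoids $Z(W)$. Then no edge of $X$ joins $S\cap W$ to $S\setminus W$, and $S\cap W$ avoids $Z_0$. Therefore

$$d_X(S)=d_T(S\cap W)+d_Q(S\setminus W)\ge f'(S\cap W)+f'(S\setminus W)\ge f'(S).$$

In the same way, the star edges make $(T\setminus T[W])\cup Q[W]$ feasible for $f$. If $|Z(W)|\le1$, we are done with $D=0$.

Under (a) the star edges are available in $E[W]$. Choose $s,t\in Z(W)$ at maximum distance $D$, and put $\pi=\ell(s,\cdot)$ and $Y=\emptyset$.

Under (b) regard the star edges as artificial and remove them one at a time. At each removal apply Lemma 1(ii) to the current set $X$ with $C=H[W]\setminus X$, and add the resulting edges. The lemma applies because $(X-st)\cup C$ contains $Q$. Treat the second solution in the same way. There are at most $2rm$ applications in all. Take $D$ and $\pi$ from one with the largest $D$, and let $Y=X\cap H[W]$ at that moment. Its level sets are violated by $X-st$, so they cut fewer than $r$ edges of $Y$ and at least one edge of $C$. □

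A *decomposition* of $W$ is a rooted binary tree of nonempty sets, with root $W$, in which every inner set is the disjoint union of its two children. A *$K$-decomposition for $X$* is a decomposition of $V$ with these properties:

- (D1) Every set cuts at most $K$ edges of $(X\cup T)\setminus F$.
- (D2) For every leaf $L$, the set $X[L]$ consists of $T[L]$ and at most $K$ other edges.
- (D3) Under (a), every set is an intersection of at most $K$ shells.

From now on put $\eta=\delta/2$.

**Lemma 3.** *There is a constant $K$, depending only on $r,k,\eta$, such that some feasible solution $X_0$ of* (P′) *has a $K$-decomposition and satisfies*

$$c'(X_0)\le z'+(z^H-z)+\eta(z^H+z').$$

**Proof.** Define

$$K_0=\left\lceil(3k)^{\exp(12r^2/\eta)}\right\rceil,\qquad g(m)=\frac1{12r^2}\ln\frac{\ln K_0}{\ln m}\quad(m\ge3).$$

The function $g$ is strictly decreasing, is positive exactly for $m<K_0$, and has $g(3k)\ge1/\eta$.

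*Claim. Let $T,Q$ be any feasible pair, let $m$ be an integer with $3\le m<K_0$, and let $W\neq\emptyset$ have $\partial(W)\le m$. Then $W$ has a decomposition whose sets all have $\partial<K_0$, together with a sequence of exchanges, one on each leaf, of total price at most $w(W)/g(m)$.*

We use induction on $|W|$. An exchange changes only edges inside its own set. It therefore leaves $\partial$ and $w$ unchanged on disjoint sets, and we may apply the induction hypothesis to disjoint sets one after another. Apply Lemma 2 to $W$.

If $2rmD\le w(W)/g(m)$, make $W$ a leaf. This includes the case $|W|=1$, where $D=0$. Otherwise $D>0$. Let $n(\rho)$ be the number of edges of $H[W]\setminus Y$ cut by $S_\rho$.

Suppose some $n(\rho)$ is zero, which can happen only under (a). Divide $W$ into $S_\rho$ and $W\setminus S_\rho$. Their values of $\partial$ are positive and add up to $\partial(W)$, so both are smaller. Their weights add up to $w(W)$. Apply induction to both with the same $m$.

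Now suppose $n(\rho)\ge1$ throughout. For integers $\beta\ge1$ put

$$\Gamma(\beta)=\int_{\{\rho:\,n(\rho)\le\beta\}}n(\rho)\,d\rho,\qquad\varphi(\beta)=2rm\bigl(g(m)-g(m+2r\beta)\bigr).$$

Since $\sum_{\beta\ge i}1/(\beta(\beta+1))=1/i$, we have $\sum_\beta\Gamma(\beta)/(\beta(\beta+1))=D$. The inequalities $\ln(1+y)\le y$ and $\ln(1+2ry)\le2r\ln(1+y)$ give

$$\varphi(\beta)\le\frac{m\ln(1+\beta/m)}{3\ln m}\le\frac1{3\ln m}\sum_{i=1}^\beta\frac m{m+i-1}.$$

Consequently

$$\sum_{\beta\ge1}\frac{\varphi(\beta)}{\beta(\beta+1)}\le\frac1{3\ln m}\sum_{i\ge1}\frac m{i(m+i-1)}=\frac1{3\ln m}\cdot\frac m{m-1}\sum_{i=1}^{m-1}\frac1i\le1.$$

Hence some $\beta$ has $\Gamma(\beta)\ge D\varphi(\beta)>0$.

The nested sets $S_\rho$ with $n(\rho)\le\beta$ divide $W$ into layers $W_1,\dots,W_p$, where $p\ge2$. Begin the decomposition by splitting off the layers in order. By Lemma 2(ii), every union of consecutive layers has

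$$\partial\le m+2(\beta+r-1)\le m':=m+2r\beta.$$

An edge $e\in H[W]\setminus Y$ is cut by $S_\rho$ for a set of values $\rho$ of measure at most $c_e$. So the edges between different layers cost at least $\Gamma(\beta)$, and

$$0\le\sum_iw(W_i)\le w(W)-2rmD\bigl(g(m)-g(m')\bigr)<w(W)\frac{g(m')}{g(m)}.$$

In particular $g(m')>0$, so $m'<K_0$. Induction on the layers gives total price at most $\sum_iw(W_i)/g(m')\le w(W)/g(m)$. This proves the claim.

Apply the claim to $V$ with $m=3k$. The total price is at most $\eta(z^H+z')$. Let $X_0$ be the final version of $Q$. The final version of $T$ is feasible for (P) and so costs at least $z$. This gives the stated bound on $c'(X_0)$. In what follows $T$ again denotes the given solution, and $K=(r+1)(K_0+1)^2$.

Under (a), properties (D1) and (D2) hold by construction. Along any branch, a division into layers raises $m$, so it occurs fewer than $K_0$ times. Every other division lowers $\partial$, so fewer than $K_0$ of those occur in a row. Each division intersects the current set with a shell. This gives (D3).

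Under (b), a leaf may contain many added edges, so we refine the decomposition. Delete edges of $X_0[L]\setminus T$, for all leaves $L$, as long as $X_0$ stays feasible. Each remaining one is cut by a member of the family in Lemma 1(i).

Fix a leaf $L$ and a member $S$ that cuts an edge of $X_0[L]\setminus T$. Then $S$ splits $Z(L)$. Otherwise we may assume that it avoids $Z(L)$, and

$$d_{X_0}(S)\ge d_T(S\cap L)+1+d_{X_0}(S\setminus L)>f'(S),$$

although $S$ is tight. Complement these members where necessary so that they avoid one fixed vertex of $Z(L)$, and intersect them with $L$. The result is a laminar family. Each of its members contains a vertex of $Z(L)$, so at most $K_0$ members are pairwise disjoint. Each cuts at most $r$ edges of $X_0[L]\supseteq T[L]$.

Split the maximal members off $L$ one at a time, and continue in the same way inside each member. Every set obtained is $L$ or a member, with at most $K_0$ members removed. It cuts at most $K_0+r(K_0+1)\le K$ edges of $(X_0\cup T)\setminus F$. No member splits a new leaf $L'$, so $X_0[L']=T[L']$. □

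Feasibility cannot yet be checked along this decomposition, because $f'(S)$ depends on all of $S$. We now add a few edges so that the relevant sets have short descriptions.

For $0\le j<r$, put two vertices in the same *$j$-class* if no set $S$ with $d_{X_0}(S)\le j$ separates them. Let $\mathcal A_j$ be the family of unions of $j$-classes. Then $\mathcal A_0\subseteq\dots\subseteq\mathcal A_{r-1}$, and

$$f'(S)\le j\qquad\text{for all }S\in\mathcal A_j.\tag{4}$$

To see this, take a Gomory–Hu tree of $X_0$ [9], as in [6]. This is a tree on $V$ whose fundamental cuts include a minimum cut for every pair of vertices. Deleting the tree edges whose cuts have size at most $j$ leaves the $j$-classes. The complement of a class is thus a disjoint union of sets with $d_{X_0}\le j$. Feasibility and properness give (4).

Write $U\equiv_jU'$ if both $U\setminus U'$ and $U'\setminus U$ belong to $\mathcal A_j$. This means that $U$ and $U'$ agree on every $j$-class split by either of them, so it is an equivalence relation.

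For a set $W$ of the decomposition, let $Z_W$ consist of the vertices of $W$ that lie in $Z_0$ or on an edge of $(X_0\cup T)\setminus F$ cut by $W$. Then $|Z_W|\le K+3k$.

**Lemma 4.** *There are a constant $N$, depending only on $r,k,\eta$, and a set $J\subseteq T\setminus F$ with $c(J)\le\eta z^H$ such that $X=X_0\cup J$ has the following property. For every set $W$ of the decomposition and every $\sigma\subseteq Z_W$, there is a set $R(W,\sigma)\subseteq W$ that cuts at most $N$ edges of $T\setminus F$ and satisfies*

$$S\cap W\equiv_jR(W,\sigma)\qquad\text{whenever }S\cap Z_W=\sigma\text{ and }d_X(S)\le j<r.$$

**Proof.** We use Jain's theorem [11]: if a vector $y$ with entries in $[0,1]$ satisfies the cut constraints for given pairwise edge-connectivity requirements, then some edge set of cost at most $2\sum_ec_ey_e$ meets those requirements.

Let $\lambda=\lceil2r^2/\eta\rceil$. For each $j<r$, contract the $j$-classes in the graph $(V,T\setminus F)$. Require $r$ edge-disjoint paths between any two classes that are $\lambda$-edge-connected in this graph. The constant vector $r/\lambda$ satisfies the cut constraints, so some $J_j\subseteq T\setminus F$ of cost at most $2rz^H/\lambda$ meets the requirements. Put $J=\bigcup_jJ_j$.

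Fix $W$. Call a $j$-class *open* if $W$ splits it. Assign to $v\in W$ the function

$$\sigma\longmapsto\min\bigl(\{r\}\cup\{d_{X_0[W]}(S):v\in S\subseteq W,\ S\cap Z_W=\sigma\}\bigr).$$

Edges of $X_0\setminus X_0[W]$ meet $W$ only in $Z_W$. Hence this function determines which vertices outside $W$ lie in the $j$-class of $v$. There are therefore at most $q=(r+1)^{2^{K+3k}}$ open $j$-classes.

Given $\sigma$, choose $S^*\subseteq V$ with $S^*\cap Z_W=\sigma$ so that $i=d_X(S^*)$ is smallest. If $i\ge r$, put $R(W,\sigma)=\emptyset$. Otherwise $S^*\in\mathcal A_i$.

Consider open $i$-classes $C\subseteq S^*$ and $C'\subseteq V\setminus S^*$. They are not $\lambda$-edge-connected in the contracted graph, since $S^*$ cuts fewer than $r$ edges of $J_i$. So some $U_{C,C'}\in\mathcal A_i$ contains $C$, avoids $C'$, and cuts fewer than $\lambda$ edges of $T\setminus F$. Define

$$U=\bigcup_C\bigcap_{C'}U_{C,C'},\qquad R(W,\sigma)=U\cap W,$$

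where an empty intersection is $V$. This set cuts at most $N=q^2\lambda+K$ edges of $T\setminus F$. Both $U$ and $S^*$ lie in $\mathcal A_i$ and they agree on the open classes. Hence $R(W,\sigma)\equiv_iS^*\cap W$.

Finally, let $S$ and $j$ be as in the statement, so $j\ge i$. Once $\sigma$ is fixed, the contributions of $X[W]$ and $X\setminus X[W]$ to a cut can be minimized independently, and $S^*$ minimizes both. Thus $(S\cap W)\cup(S^*\setminus W)$ cuts at most $j$ edges of $X$. It lies in $\mathcal A_j$, as does $S^*$. Taking differences gives $S\cap W\equiv_jS^*\cap W$, and transitivity finishes the proof. □

Since $J\subseteq T$, our decomposition is also a $K$-decomposition for $X$. There are no open classes for $W=V$, so $R(V,\sigma)=\emptyset$.

**Lemma 5.** *A feasible solution of* (P′) *of cost at most $c'(X)$ can be found in polynomial time, without knowledge of $X$ or its decomposition.*

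**Proof.** Call a component of $(V,T\setminus F)$ *free* if it avoids $Z_0$. Since $T$ is feasible, any union of free components has $f'=f=0$. Let $S^\circ$ be obtained from $S$ by removing the free components it contains. The set $S^\circ$ is determined by the edges of $T\setminus F$ that it cuts, together with one binary choice for each component that it splits or that meets $Z_0$. So only polynomially many sets $S^\circ$ cut a bounded number of these edges.

Call $S,S'\subseteq W$ *$j$-close* if there are $U,U'\subseteq W$ with

$$U^\circ=S^\circ,\qquad (U')^\circ=(S')^\circ,\qquad f'(U\setminus U')\le j,\qquad f'(U'\setminus U)\le j.$$

By (4), this holds if $S\equiv_jS'$. By repeated use of (1), $j$-close sets satisfy

$$f'(S\cup O)\le\max\{j,f'(S'\cup O)\}\qquad\text{for all }O\subseteq V\setminus W.\tag{5}$$

A free component split by neither $S$ nor $S'$ can be removed from both $U$ and $U'$ without changing the two values of $f'$. If $S$ and $S'$ cut a bounded number of edges of $T\setminus F$, closeness can therefore be tested by trying a bounded number of pairs $U,U'$.

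Let $\mathcal W$ consist of the nonempty sets that cut at most $K$ edges of $T\setminus F$ and, under (a), are intersections of at most $K$ shells. This family can be listed in polynomial time. Under (a) there are only polynomially many shells, and under (b) the graph $(V,T\setminus F)$ has at most $kr+1$ components.

A *state* $(W,Z,a,b,R)$ consists of:

- a set $W\in\mathcal W$;
- a set $Z$ with $Z_0\cap W\subseteq Z\subseteq W$ and $|Z|\le K+3k$;
- functions $a,b:2^Z\to\{0,\dots,r\}$;
- for each $\sigma\subseteq Z$, a set $R_\sigma=R_\sigma^\circ\subseteq W$ cutting at most $N$ edges of $T\setminus F$.

There are polynomially many states. A set $Y\subseteq E[W]$ *fulfills* the state if, for all $S\subseteq W$ and $O\subseteq V\setminus W$, with $\sigma=S\cap Z$,

$$d_Y(S)\ge a(\sigma),\qquad f'(S\cup O)\le\max\{d_Y(S)+b(\sigma),\ f'(R_\sigma\cup O)\}.\tag{6}$$

Informally, $a$ counts edges supplied inside $W$, $b$ counts edges expected from elsewhere, and $R_\sigma$ stands in for $S$. We process the states in order of increasing $|W|$. For each we store the cheapest set, if any, offered by the following two rules.

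*Rule 1.* Let $Y$ consist of $T[W]$ and at most $K$ other edges of $E[W]$. Offer $Y$ if every $S\subseteq W$ satisfies $d_Y(S)\ge a(\sigma)$ and, whenever $j=d_Y(S)+b(\sigma)<r$, is $j$-close to $R_\sigma$.

By (5) and $f'\le r$, such a set fulfills the state. To carry out the test we need only consider sets with $d_Y(S)<r$, and these cut at most $K+r$ edges of $T\setminus F$. All but a bounded number of components of $(W,Y)$ are free components disjoint from $Z$. If $S$ contains one of those, removing it changes none of $\sigma$, $d_Y(S)$ and $S^\circ$. The sets left to test are determined by fewer than $r$ cut edges and a bounded number of binary choices. The test is thus polynomial.

*Rule 2.* Take stored sets $Y_i$ for states $(W_i,Z_i,a_i,b_i,R^i)$, $i=1,2$, where $W$ is the disjoint union of $W_1,W_2$ and $Z\subseteq Z_1\cup Z_2$. Take a set $C\subseteq E\setminus F$ of at most $K$ edges between $Z_1$ and $Z_2$. For $\sigma_i\subseteq Z_i$ put

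$$\sigma=(\sigma_1\cup\sigma_2)\cap Z,\qquad \tau=d_C(\sigma_1\cup\sigma_2),\qquad j=a_1(\sigma_1)+a_2(\sigma_2)+\tau+b(\sigma).$$

Offer $Y=Y_1\cup Y_2\cup C$ if, for all $\sigma_1,\sigma_2$,

$$
\begin{aligned}
a(\sigma)&\le a_1(\sigma_1)+a_2(\sigma_2)+\tau,\\
b_1(\sigma_1)&\le a_2(\sigma_2)+\tau+b(\sigma),\\
b_2(\sigma_2)&\le a_1(\sigma_1)+\tau+b(\sigma),
\end{aligned}\tag{7}
$$

and $R^1_{\sigma_1}\cup R^2_{\sigma_2}$ is $j$-close to $R_\sigma$ whenever $j<r$.

This set also fulfills the state. Given $S\subseteq W$, put $S_i=S\cap W_i$, $\sigma_i=S\cap Z_i$ and $\mu=d_Y(S)+b(\sigma)$. Then (7) gives $d_Y(S)\ge a(\sigma)$ and $\mu\ge d_{Y_i}(S_i)+b_i(\sigma_i)$. Also $\mu\ge j$. If $\mu\ge r$, nothing remains to be shown. Otherwise we apply (6) to $Y_1$, then to $Y_2$, and then use (5):

$$
\begin{aligned}
f'(S\cup O)&\le\max\{\mu,f'(R^1_{\sigma_1}\cup S_2\cup O)\}\\
&\le\max\{\mu,f'(R^1_{\sigma_1}\cup R^2_{\sigma_2}\cup O)\}\le\max\{\mu,f'(R_\sigma\cup O)\}.
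\end{aligned}
$$

At the end, consider the states with $W=V$, $Z=Z_0$ and all $R_\sigma$ empty. Combine the stored set $Y$ with each $F'\subseteq F$ that has $d_{F'}(\sigma)\ge b(\sigma)$ for all $\sigma$. By (6), every such $Y\cup F'$ is feasible. We return the cheapest under $c'$.

It remains to compare the output with $X$. To each set $W$ of its decomposition assign the state with $Z=Z_W$ and $R_\sigma=R(W,\sigma)^\circ$. Let $a(\sigma)$ and $b(\sigma)$ be the minima of $d_{X[W]}(S)$ and $d_{X\setminus X[W]}(S)$, respectively, over all $S\subseteq V$ with $S\cap Z_W=\sigma$, both truncated at $r$. We show by induction that this state stores a set of cost at most $c(X[W])$.

At a leaf take $Y=X[W]$, which has the form required in Rule 1 by (D2). The inequality for $a$ holds by definition. If $j=d_Y(S)+b(\sigma)<r$, then $S$ extends outside $W$ to a set cutting $j$ edges of $X$. By Lemma 4, $S$ is $j$-close to $R_\sigma$. So Rule 1 offers $X[W]$.

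At an inner set, let $C$ consist of the edges of $X\setminus F$ between its children. Each inequality in (7) is trivial if its right side is at least $r$. Otherwise it follows by combining the sets attaining the minima on the right. If $j<r$, the same combination gives $S\subseteq V$ with $d_X(S)=j$ and $S\cap Z_i=\sigma_i$. Applying Lemma 4 to $W_1$, $W_2$ and $W$, we obtain

$$R(W_1,\sigma_1)\cup R(W_2,\sigma_2)\equiv_jS\cap W\equiv_jR(W,\sigma).$$

Closeness is unaffected by removing free components, so Rule 2 applies to the sets stored for the children.

At the root we may take $F'=X\cap F$, which proves the lemma. □

**Proof of Theorem 1.** By Lemmas 3–5, the algorithm returns a feasible solution of cost at most

$$z'+(z^H-z)+\eta(z^H+z')+\eta z^H.$$

Since $\eta=\delta/2$, the theorem follows. □

## 2. Postoptimality analysis of optimal solutions

We now restrict attention to 0/1 programs with fixed requirements, as in [16]. If the given solution is optimal, Theorem 1 is an approximation scheme for cost increases. A decrease needs more work, because $z'$ may be much smaller than $z$.

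**Theorem 2.** *Fix $r\geq1$ and $0<\delta\le1$. Let* (P) *have $\kappa_e=1$ for all $e$, and let an optimal solution $T$ be given. Suppose that $r=1$, or that $T$ is connected and spanning. If one cost coefficient is replaced by any nonnegative rational, then a feasible solution of value at most $(1+\delta)z'$ can be computed in polynomial time.*

We will apply Theorem 1 separately between cuts that are tight for both the old and the new optimum. This is justified by the following lemma.

**Lemma 6.** *Let $\emptyset=S_0\subset\dots\subset S_p=V$, and let $X$ satisfy $d_X(S_i)=f(S_i)$ for all $i$. Then $X$ is feasible if and only if, for each $i\geq1$, it is feasible for the program obtained by contracting each of $S_{i-1}$ and $V\setminus S_i$, when nonempty, to a vertex.*

**Proof.** Contraction only removes constraints, so necessity is clear. For sufficiency, we show by induction that the constraints of all subsets of $S_i$ hold. Let $S\subseteq S_i$ and $U=S_{i-1}$. The constraints of $S\cap U$ and $U\setminus S$ hold by induction. Those of $S\cup U$ and $S\setminus U$ belong to the contracted program. By (2) and (3), $f(S)+f(U)\le d_X(S)+d_X(U)$. Since $U$ is tight, the constraint of $S$ holds. □

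**Proof of Theorem 2.** Let $e=st$ be the changed edge. We return the best of three solutions: $T$, the output of Theorem 1 with accuracy $\delta/5$, and the solution constructed below, if it exists.

The second suffices if $z\le4z'$. Otherwise the cost has decreased, and $T$ remains optimal if $e\in T$. So assume $z>4z'$ and $e\notin T$. Let $Q$ be optimal for $c'$. Then $e\in Q$ and $Q-e$ is infeasible, since $c(Q-e)\le z'<z$.

We first find nested sets $S_\rho$, containing $s$ but not $t$, with two properties. Each edge of $T\setminus Q$ is cut for a set of values $\rho$ of measure at most its cost. Also, the values for which $S_\rho$ is violated by $Q-e$ form a set $I$ of measure at least $z-2z'$.

If $r>1$, apply Lemma 1(ii) to $Q$ and $e$, with $C=T\setminus Q$. The repaired solution shows that $z\le z'+D$, so $I=[0,D)$ will do.

If $r=1$, every component of $Q-e$ that does not separate $s$ from $t$ has requirement zero. Since $Q-e$ is infeasible, (1) shows that $s$ and $t$ lie in different components and that every union of components separating them has requirement one. As $T$ is feasible, the distance $D$ from $s$ to $t$ in $G-e$ is finite. Adding a shortest path repairs $Q-e$, so $D\ge z-z'$. Let $S_\rho$ be the ball of radius $\rho<D$ around $s$ in $G-e$. Outside a set of radii of measure at most $z'$, it cuts no edge of $Q-e$ and is therefore violated.

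For $\rho\in I$, the set $S_\rho$ is tight for $Q$ and cuts an edge of $T\setminus Q$. Let $I_1\subseteq I$ consist of the values for which it cuts exactly one. Writing $|\cdot|$ for measure, we have $|I_1|+2|I\setminus I_1|\le z$, and hence

$$|I_1|\ge z-4z'>0.$$

For $\rho\in I_1$ we have $d_T(S_\rho)\le1+d_{Q-e}(S_\rho)=f(S_\rho)$, so these sets are tight for $T$ too. They divide $V$ into layers $W_1,\dots,W_p$, with $p\ge2$. The edges of $T$ between layers cost at least $|I_1|$, so

$$\sum_ic(T[W_i])\le4z'.\tag{8}$$

We search for this chain by a shortest path computation. Let $\mathcal C$ consist of the sets that contain $s$, avoid $t$ and are tight for $T$. If $r=1$, admit only balls around $s$ in $G-e$. If $r>1$, then $T$ is connected and spanning, so each set is determined by the at most $r$ edges of $T$ that it cuts. In both cases $\mathcal C$ can be listed in polynomial time.

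The nodes of our digraph are $(\emptyset,\emptyset)$, $(V,\emptyset)$ and all pairs $(S,Y)$, where $S\in\mathcal C$ and $Y$ consists of $f(S)$ edges cut by $S$. Consider nodes $(S,Y)$ and $(S',Y')$ with $S\subsetneq S'$ and $(S,S')\ne(\emptyset,V)$, such that $Y$ and $Y'$ agree on the edges cut by both sets. Put $W=S'\setminus S$. The edge $e$ does not lie inside $W$.

Contract $S$ and $V\setminus S'$. Keep the edges inside $W$ at their costs. Of the other edges keep only $Y\cup Y'$ and the edges of $T$ cut by $S$ or $S'$. These are at most $4r$ *boundary edges*. With $M=1+3c(E)$, define two cost vectors on the contracted graph:

- In the old vector, boundary edges of $T$ cost zero and the others cost $M$.
- In the new vector, edges of $Y\cup Y'$ cost zero and the other boundary edges cost $M$.

The image of $T$ is optimal for the old vector. Indeed, a cheaper solution would use no edge of cost $M$, and by Lemma 6 it could replace $T[W]$ in $T$. The contracted requirement function is proper, and condition (a) or (b) holds. So we can apply Theorem 1 with $k=4r$ and accuracy $\delta/5$. If its output uses no edge of cost $M$, create an arc from $(S,Y)$ to $(S',Y')$. Its length is the cost of that output plus $c'(Y'\setminus Y)$.

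Take any path from $(\emptyset,\emptyset)$ to $(V,\emptyset)$, and unite its sets $Y$ with the outputs on its arcs. By the agreement condition, each set $S$ on the path cuts exactly its own set $Y$ in this union. The union is feasible by Lemma 6, and its cost is the length of the path.

The chain found above, with the edges of $Q$ as the sets $Y$, gives such a path. For the layer $W_i$, the output of Theorem 1 costs at most

$$c(Q[W_i])+\tfrac\delta5\bigl(c(T[W_i])+c(Q[W_i])\bigr)<M,$$

so all its arcs exist. By (8) its length is at most $z'+\frac\delta5(4z'+z')=(1+\delta)z'$. A shortest path therefore yields the required solution. □

We can now return to the ranges of individual coefficients. For $\varepsilon>0$, let $u_e\le\infty$ and $l_e\le c_e$ be the largest increase and decrease of $c_e$ up to which $T$ stays ε-optimal.

**Proposition 1.** *Fix $r$ and rationals $\varepsilon>0$ and $0<\delta<1$. Under the hypotheses of Theorem 2, one can compute in polynomial time, for every edge $e$, values $\tilde u_e$ and $\tilde l_e$ with*

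$$(1-\delta)u_e\le\tilde u_e\le u_e,\qquad(1-\delta)l_e\le\tilde l_e\le l_e.$$

**Proof.** Put $\gamma=\delta\varepsilon/(1+\varepsilon)$. Applying Theorem 2 with accuracy $\gamma$ and dividing by $1+\gamma$ gives a lower estimate of the new optimal value with relative error at most $\gamma$.

If $e\in T$, decreasing $c_e$ keeps $T$ optimal, so $l_e=c_e$. Let $z_0\ge z$ be the optimal value among solutions avoiding $e$. We estimate it by raising $c_e$ to $1+2c(E)$. If the output still uses $e$, then no solution avoids $e$ and $u_e=\infty$. Otherwise

$$u_e=(1+\varepsilon)z_0-z\ge\varepsilon z_0.$$

Substituting the estimate loses at most $(1+\varepsilon)\gamma z_0\le\delta u_e$.

If $e\notin T$, then $u_e=\infty$. Let $z''\le z$ be the optimal value when $c_e$ is set to zero. After a decrease by $\theta\le c_e$, the optimal value is $\min\{z,z''+c_e-\theta\}$. Hence

$$l_e=\min\{c_e,\ z''+c_e-z/(1+\varepsilon)\}.$$

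Since $z''+c_e\ge z$, the second term is at least $\varepsilon z/(1+\varepsilon)$. Substituting the estimate of $z''$ loses at most $\gamma z$, which is at most a fraction $\delta$ of that term. □

**Remark 1.** Proposition 1 fails for $\varepsilon=0$ unless P = NP, already for Steiner trees. This follows from Theorem 2 and Proposition 2 of [16]. For our two classes, that barrier disappears as soon as any fixed relative loss in the objective is accepted.

**Remark 2.** Theorem 2 does not extend to directed cuts unless P = NP, even with requirements 0 and 1. Take any Steiner arborescence instance. Add a vertex with a zero-cost arc from the root and zero-cost arcs to all terminals. An optimal solution is now obvious, while a sufficiently large increase of the single arc from the root restores the original instance. Goyal and Mömke [10] use the same kind of construction for vertex deletion.

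## 3. Concluding remarks

The reduction in [16] solves an arbitrary instance by a sequence of exact reoptimizations. Our results show that the corresponding implication fails for approximation schemes, unless P = NP. For the problems considered here one step can be made arbitrarily accurate, but the errors of many steps add up.

The algorithms are of theoretical interest only. The exponent of the running time is a tower of exponentials in $r$, $k$ and $1/\delta$, and we have not tried to reduce it. A fully polynomial scheme would imply P = NP, since Steiner tree reoptimization is strongly NP-hard (see [4]).

We have not settled the case of 0/1 variables with $r\ge2$ when the known solution is disconnected or does not span the graph. The construction of Lemma 3 for condition (b) remains valid there. What is missing is a polynomial family $\mathcal W$ containing the sets of the decomposition. We also leave open whether the bound on $r$ can be removed from Theorem 2.

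## References

[1] C. Archetti, L. Bertazzi, M.G. Speranza, Reoptimizing the traveling salesman problem, Networks 42 (2003) 154–159.

[2] M. Bateni, M. Hajiaghayi, D. Marx, Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth, J. ACM 58 (2011), Article 21.

[3] M. Bern, P. Plassmann, The Steiner problem with edge lengths 1 and 2, Inform. Process. Lett. 32 (1989) 171–176.

[4] D. Bilò, New algorithms for Steiner tree reoptimization, in: Proc. ICALP, 2018; arXiv:1804.10791.

[5] C.G. Fernandes, A better approximation ratio for the minimum size k-edge-connected spanning subgraph problem, J. Algorithms 28 (1998) 105–124.

[6] H.N. Gabow, M.X. Goemans, D.P. Williamson, An efficient approximation algorithm for the survivable network design problem, Math. Programming 82 (1998) 13–40.

[7] M.X. Goemans, A.V. Goldberg, S. Plotkin, D.B. Shmoys, É. Tardos, D.P. Williamson, Improved approximation algorithms for network design problems, in: Proc. SODA, 1994, pp. 223–232.

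[8] M.X. Goemans, D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (1995) 296–317.

[9] R.E. Gomory, T.C. Hu, Multi-terminal network flows, J. Soc. Indust. Appl. Math. 9 (1961) 551–570.

[10] K. Goyal, T. Mömke, Robust reoptimization of Steiner trees, in: Proc. FSTTCS, 2015.

[11] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001) 39–60.

[12] K. Jansen, T. Mömke, B. Schumacher, Hardness of SetCover reoptimization, arXiv:2512.16805, 2025.

[13] H. Li, Reducing asymmetric path TSP to asymmetric TSP, arXiv:2611.21453, 2026.

[14] A.S. Schulz, On the relative complexity of 15 problems related to 0/1-integer programming, in: W. Cook, L. Lovász, J. Vygen (Eds.), Research Trends in Combinatorial Optimization, Springer, Berlin, 2009, pp. 399–428.

[15] V. Traub, J. Vygen, R. Zenklusen, Reducing path TSP to TSP, in: Proc. STOC, 2020; arXiv:1907.10376.

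[16] S. Van Hoesel, A. Wagelmans, On the complexity of postoptimality analysis of 0/1 programs, Discrete Appl. Math. 91 (1999) 251–263.
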